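# The worst-case order of the maximum of a partitioned residual empirical process under strong mixing

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Estimators in ARCH and other autoregressive models are often analysed through a residual empirical process with random weights. To control such a process over the whole parameter set, Sorokin [19] splits the space of past observations into countably many cells and lets the threshold for the innovation vary from cell to cell. We find the best possible form of the maximal inequality on which that argument rests.

Let $\{\varepsilon_t\}$ be i.i.d. with a continuous distribution function $G$, and let $(\mathcal X,\mu)$ be a standard Borel probability space. Write $\mu(f):=\int f\,d\mu$ and $\bar f:=f-\mu(f)$.

**Definition 1.** A strictly stationary process $\{X_t\}$ with marginal law $\mu$ is *admissible* if each $\varepsilon_t$ is independent of $\{(X_s,\varepsilon_s),\,s<t\}$. It is *causal* if, moreover, $X_t=H(\varepsilon_t,\varepsilon_{t-1},\dots)$ for a Borel function $H$.

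**Definition 2.** For $f\in L^1(\mu)$ put
$$
S_n(f,z):=n^{-1/2}\sum_{t=1}^n\big[f(X_{t-1})I\{\varepsilon_t\le z\}-\mu(f)G(z)\big],\qquad T_n(f):=\sup_z|S_n(f,z)|.
$$
For functions $f_1,f_2,\dots$ with $\sum_j\mu(|f_j|)<\infty$ put
$$
M_n:=\sup_{z_1,z_2,\dots}\Big|\sum_jS_n(f_j,z_j)\Big|,\qquad N_n:=\sum_j|S_n(f_j,\infty)|.
$$

The $z_j$ vary independently and $S_n(f,-\infty)=0$, so
$$
\tfrac12N_n\le\tfrac12\sum_jT_n(f_j)\le M_n\le\sum_jT_n(f_j).\tag{1.1}
$$

Let $\alpha(\mathcal A,\mathcal B):=\sup|P(A\cap B)-P(A)P(B)|$, with the supremum over $A\in\mathcal A$, $B\in\mathcal B$. We use three dependence coefficients. The two-point coefficient is $\alpha_X(k):=\alpha(\sigma\{X_0\},\sigma\{X_k\})$. Rosenblatt's coefficient $\alpha^*_X(k)$ is the same quantity for $(X_t)_{t\le0}$ and $(X_t)_{t\ge k}$. The absolute regularity coefficient $\beta_X(k)$ is the total variation distance between the joint law of these two sequences and the product of their laws. Thus $\alpha_X\le\alpha_X^*\le\beta_X$.

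Suppose that $f_j=fI_{B_j}$ for a partition $\{B_j\}$, and put $F_j:=\sup_{B_j}|f|$. Theorem 3.2 and Corollary 3.7 of [19] bound $EM_n$ when
$$
\sum_k\alpha_X(k)^{1/2}<\infty,\qquad\sum_j\mu(f_j^4)^{1/4}<\infty,\tag{1.2}
$$
and, for some $K$ and $1\le d<2$,
$$
F_j\le K\inf_{B_j}|f|,\qquad\sum_jF_jI\{F_j\le x\}\le Kx^d\quad(x>0).\tag{1.3}
$$
In the notation of [19], our $X_t$ is the vector $(f_j(\Xi_t))_j$.

Several related questions have been studied. For $f\equiv1$ and independent observations, $N_n$ is bounded in probability exactly when $\sum_j\mu(B_j)^{1/2}<\infty$. This is the Borisov–Durst criterion [9, §7.3]. A version for fixed $n$ is in [2], and one for Markov chains is in [14].

For absolutely regular sequences, a sufficient condition follows from the bracketing theorem of [8]. The bracketing theorems for strong mixing in [1, 16, 18, 22] require polynomial bracketing numbers or a geometric rate.

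The central limit theorem (CLT) under strong mixing holds under a quantile condition on the line [7] and in Hilbert space [15]. The sharpness of that condition is the subject of [7] and [3]. The sufficient conditions in $L^1$ of [4, 5] bound the dependence in each coordinate separately and then integrate.

To state our results we need one more definition.

**Definition 3.** A *rate* is a sequence $1=\alpha_0\ge\alpha_1\ge\dots$ tending to $0$. For $1\le n\le\infty$ put
$$
\Lambda_n(u):=\sum_{0\le k<n}\min(\alpha_k,u).
$$
Let $\mathcal W_n$ be the convex set of Borel functions $w:\mathcal X\to[0,\infty]$ with $\mu(wI_B)\le\Lambda_n(\mu(B))$ for all Borel $B$. Put
$$
\|f\|_{n,w}:=\inf_{f=g+h}\big\{\mu(wg^2)^{1/2}+n^{1/2}\mu(|h|)\big\},\qquad\|f\|_{\infty,w}:=\mu(wf^2)^{1/2},
$$
$$
R_n:=\sup_{w\in\mathcal W_n}\sum_j\|\bar f_j\|_{n,w}.
$$

Note that $R_n\le R_\infty$, and that $R_n$ is finite for finite $n$.

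**Convention.** The letters $c$ and $C$ denote positive absolute constants. Unless stated otherwise, $\asymp$ denotes a two-sided bound with such constants. Bounds on mixing coefficients are meant for all $k\ge1$.

We prove two main results, an upper bound (Theorem 3.1) and a matching lower bound (Theorem 3.2). For every marginal law, rate, sequence $\{f_j\}$ and sample size they give
$$
\sup EN_n\asymp R_n,\qquad\sup EM_n\asymp R_n+\sum_j|\mu(f_j)|.\tag{1.4}
$$
The suprema are over admissible processes with $\alpha_X(k)\le\alpha_k$. For regular rates, such as $k^{-a}$ with $a>1$, processes with $\beta_X(k)\le\alpha_k$ already attain this order, with a constant depending on the rate. For an arbitrary rate, if $R_\infty=\infty$, then $M_n\to\infty$ in probability for a single causal process with $\beta_X(k)\le\alpha_k$.

These theorems and their proofs have three consequences.

* The exponent $1/4$ in (1.2) can be replaced by $1/3$, and (1.3) can be dropped. No larger exponent works, even if (1.3) is kept.
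* The Borisov–Durst criterion has an exact analogue for every rate. For absolutely regular sequences its sufficiency can be deduced from [8]. We obtain it under strong mixing, prove its necessity, and give a version for fixed $n$.
* In every separable Banach space of cotype 2, we characterize the pairs of a marginal law and a strong mixing rate that guarantee the CLT.

The upper bound uses one weight $w$ for all the functions $f_j$. Such weights are known for absolutely regular sequences from the Delyon–Viennet inequality (see [21] and [17, Chapter 1]). We show that the two-point strong mixing coefficient suffices for them. The lower bound shows that every weight in $\mathcal W_n$ is realized by some process.

Section 2 derives the three consequences. Section 3, which does not depend on Section 2, proves the upper bound (§3.1) and the lower bound (§3.2).

## 2. Optimal conditions for boundedness and for the CLT.

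### 2.1. The exponent in the maximal inequality.

**Corollary 2.1.** *Let $f\in L^1(\mu)$ and $f_j=fI_{B_j}$ for a partition $\{B_j\}$. For $a>1$ put*
$$
q:=\frac{2a}{a-1},\qquad\kappa:=\frac{a-1}{2a-1},\qquad\Sigma:=\sum_j\mu(|f_j|^q)^\kappa .
$$

*i) Every admissible process satisfies $\sup_nEM_n\le CA^{1/2}\Sigma^{1-1/(2a)}$, where*
$$
A:=\min\Big\{1+\sum_{k\ge1}\alpha_X(k)^{1/a},\ \Big(1+a\sum_{k\ge1}(k+1)^{a-1}\alpha_X(k)\Big)^{1/a}\Big\}.
$$

*ii) If $\Sigma=\infty$, there is a causal process with $\sum_kk^{a-1}\beta_X(k)<\infty$ for which $M_n\to\infty$ in probability.*

**Proof.** Take $v_k$ and $w_n$ from Theorem 3.1. We have $\|v_k\|_{L^a}\le\alpha_X(k)^{1/a}$ and $w_{k+1}^a-w_k^a\le a(k+1)^{a-1}v_k$ for $k\ge1$. Hence $\|w_n\|_{L^a}\le A$. For any $w\ge0$, two applications of Hölder's inequality give
$$
\sum_j\mu(wf_j^2)^{1/2}\le\sum_j\mu(w^aI_{B_j})^{1/(2a)}\mu(|f_j|^q)^{1/q}\le\|w\|_{L^a}^{1/2}\,\Sigma^{1-1/(2a)}.\tag{2.1}
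$$
Together with (1.1) and (3.2), this proves i).

The cells are disjoint, so both inequalities in (2.1) are sharp simultaneously. If $\Sigma=\infty$, we can therefore find $u_i\ge0$, $i\ge1$, with $\|u_i\|_{L^a}\le1$ and $\sum_j\mu(u_if_j^2)^{1/2}\ge2^i$. Put
$$
w:=\Big\lceil1+\sum_i2^{-i}u_i\Big\rceil,\qquad\alpha_k:=\mu(w>k).
$$
This is a rate with $\sum_kk^{a-1}\alpha_k<\infty$. Moreover $w\in\mathcal W_\infty$ and $\sum_j\mu(wf_j^2)^{1/2}=\infty$. Centring the $f_j$ changes the last sum by at most $\mu(w)^{1/2}\mu(|f|)$. So $R_\infty=\infty$, and Theorem 3.2 iii) applies. $\Box$

For $a=2$, part i) gives
$$
EM_n\le C\Big(1+\sum_{k\ge1}\alpha_X(k)^{1/2}\Big)^{1/2}\Big(\sum_j\mu(f_j^4)^{1/3}\Big)^{3/4}.
$$

**Corollary 2.2.** *For every $\kappa'>1/3$ there are a causal process, a function $f$ and a partition such that (1.3) holds,*
$$
\sum_k\beta_X(k)^{1/2}<\infty,\qquad\sum_j\mu(f_j^4)^{\kappa'}<\infty,
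$$
*and $M_n\to\infty$ in probability.*

**Proof.** Choose $s\in(1/\kappa',3)$. Let $\mathcal X=\mathbb N$, $B_j=\{j\}$, $f(j)=j^2$, and let $\mu\{j\}$ be proportional to $j^{-8-s}$. Then (1.3) holds with $d=3/2$, and $\mu(f_j^4)$ is proportional to $j^{-s}$.

The terms of $\Sigma$ are proportional to $j^{-(8+s-2q)\kappa}$, and $(8+s-2q)\kappa\to s/3<1$ as $a\downarrow2$. So $\Sigma=\infty$ for some $a>2$. The process from Corollary 2.1 ii) has $\sum_k\beta_X(k)^{1/2}<\infty$ by the Cauchy–Schwarz inequality. $\Box$

### 2.2. The empirical distribution on a countable set.

Let $\mathcal X=\mathbb N$ and $\mu\{j\}=p_j$, where $p_1\ge p_2\ge\dots$. Put $r_j:=\sum_{i\ge j}p_i$ and $f_j:=I_{\{j\}}$. Then $N_n=n^{1/2}\|\hat p_n-p\|_1$, where $\hat p_n$ is the empirical distribution of $X_0,\dots,X_{n-1}$.

**Theorem 2.1.** *For every $p$, every rate and every $n$, the supremum over stationary processes with marginal $p$ and $\alpha_X(k)\le\alpha_k$ satisfies*
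$$
\sup E\|\hat p_n-p\|_1\asymp\inf_{J\ge1}\Big\{r_{J+1}+\sum_{j=2}^J\Big(\frac{\Lambda_n(r_j)}{nj}\Big)^{1/2}\Big\}.\tag{2.2}
$$
*All these processes satisfy $\|\hat p_n-p\|_1=O_p(n^{-1/2})$ if and only if*
$$
\sum_{j\ge2}\Big(\frac1j\sum_{k\ge0}\min(\alpha_k,r_j)\Big)^{1/2}<\infty.\tag{2.3}
$$
*This equivalence also holds for the smaller class of processes with $\beta_X(k)\le\alpha_k$.*

**Proof.** Any stationary process is admissible if $\{\varepsilon_t\}$ is taken independent of it. Write $\Lambda=\Lambda_n$, which is concave and nondecreasing. For $m\ge1$ put
$$
\mathcal J_m:=\{2^{m-1}+1,\dots,2^m\},\quad u_m:=r_{2^m},\quad\pi_m:=u_m-u_{m+1},\quad t_m:=\big(2^m\Lambda(u_m)/n\big)^{1/2}.
$$

*Upper bound.* We have $\|\hat p_n-p\|_1\le2\sum_{j\ge2}|\hat p_{n,j}-p_j|$. The terms with $j>J$ in this sum have total expectation at most $2r_{J+1}$. By (3.2) and the Cauchy–Schwarz inequality,
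$$
\sum_{2^m\le j<2^{m+1}}E|\hat p_{n,j}-p_j|\le4t_m\le8\sum_{j\in\mathcal J_m}\Big(\frac{\Lambda(r_j)}{nj}\Big)^{1/2}.
$$
Summing over the $m$ with $2^m\le J$ gives the upper bound.

*Lower bound.* Suppose that numbers $d_m\ge0$ satisfy
$$
\sum_mx_md_m\le\Lambda\Big(\sum_mx_m\pi_m\Big)\quad\text{for all }x_m\in[0,1].\tag{2.4}
$$
Define $w$ by $w(1)=0$ and $w(j)p_j=2^{-m}d_m$ for $j\in\mathcal J_m$. On $\mathcal J_m$ we have $p_j\ge2^{-m}\pi_m$. So (2.4) with $x_m=2^{-m}|B\cap\mathcal J_m|$ shows that $w\in\mathcal W_n$.

For $j\ge2$ we have $\bar f_j(j)\ge1/2$, and hence
$$
\|\bar f_j\|_{n,w}\ge\tfrac12\min\big\{(w(j)p_j)^{1/2},\,n^{1/2}p_j\big\}.
$$
It follows that
$$
\rho:=4n^{-1/2}R_n\ge\sum_m\min\big\{\pi_m,(2^md_m/n)^{1/2}\big\}.\tag{2.5}
$$

We make two choices of $d_m$. First fix $l$ with $u_l>0$ and take $d_m=\pi_mI\{m\ge l\}\Lambda(u_l)/u_l$. Concavity gives (2.4). For $m\ge l$ we have $(2^md_m/n)^{1/2}\ge t_l\pi_m/u_l$. Therefore
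$$
\rho\ge\min(u_l,t_l)\quad\text{for every }l,\tag{2.6}
$$
the case $u_l=0$ being trivial.

Next take $d_m=\Lambda(u_m)-\Lambda(u_{m+1})$. Then (2.4) holds because $\Lambda'$ is nonincreasing. Call $m$ *good* if $d_m\ge\Lambda(u_m)/4$. For good $m$, concavity gives $\pi_m\ge u_m/4$, so
$$
\rho\ge\tfrac14\sum_{m\text{ good}}\min(u_m,t_m).\tag{2.7}
$$
For all other $m$ we have $t_m\le(2/3)^{1/2}t_{m+1}$.

Let $l$ be the first index with $t_l\ge u_l$. It exists because $\Lambda(u)\ge u$. With $t_0:=0$, inequalities (2.6) and (2.7) give $u_l\le\rho$ and
$$
\sum_{m<l}t_m\le C\Big(t_{l-1}+\sum_{m<l,\ m\text{ good}}t_m\Big)\le C\rho.
$$
For $J=2^l-1$, the expression in braces in (2.2) is at most $u_l+\sum_{m<l}t_m$. Theorem 3.2 i) now gives the lower bound.

*The criterion.* If (2.3) holds, let $J\to\infty$ in (2.2). Conversely, fix $J_0\ge2$ with $r_{J_0}>0$. Considering $J<J_0$ and $J\ge J_0$ separately, the bound just proved gives
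$$
R_\infty\ge R_n\ge c\min\Big\{n^{1/2}r_{J_0},\ \sum_{j=2}^{J_0}(\Lambda_n(r_j)/j)^{1/2}\Big\}.
$$
Let $n\to\infty$ and take the supremum over $J_0$. If (2.3) fails, we get $R_\infty=\infty$, and Theorem 3.2 iii) applies. $\Box$

For example, let $\alpha_k=k^{-a}$ with $a>1$, and let $p_j$ be proportional to $j^{-s}$. Then (2.3) means $s>(2a-1)/(a-1)$. Applying Rio's covariance inequality [17] to each cell separately leads to the condition $\sum_j\Lambda_\infty(p_j)^{1/2}<\infty$, which requires $s>2a/(a-1)$.

### 2.3. The CLT in spaces of cotype 2.

Let $\mathbb B$ be a separable Banach space. A centred random vector in $\mathbb B$ is *pregaussian* if it has the covariance of a Gaussian vector in $\mathbb B$. We use the following facts [13, §9.3].

**(P)** Let $Z$ be centred, let $\Gamma$ be centred Gaussian, and suppose that $E\phi(Z)^2\le E\phi(\Gamma)^2$ for all $\phi\in\mathbb B^*$. Then $Z$ is pregaussian. If $\mathbb B$ has cotype 2, then also $E\|Z\|^2\le C_{\mathbb B}E\|\Gamma\|^2$.

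We say that the CLT holds if $n^{-1/2}\sum_{t=0}^{n-1}X_t$ converges in law to a centred, possibly degenerate, Gaussian vector.

**Theorem 2.2.** *Let $\mathbb B$ have cotype 2. Let $\mu$ be a law on $\mathbb B$ with a finite first moment and mean zero, and fix a rate. The following are equivalent.*

*i) The CLT holds for every stationary process with marginal $\mu$ and $\alpha_X^*(k)\le\alpha_k$.*

*ii) The CLT holds for every stationary process with marginal $\mu$ and $\beta_X(k)\le\alpha_k$.*

*iii) For every pair $(Y,L)$ with $Y\sim\mu$, $L\in\mathbb N$ and $P(L>k)=\alpha_k$ for all $k$, the vector $\pm L^{1/2}Y$, with an independent symmetric sign, is pregaussian.*

**Proof.** Clearly i) implies ii).

Assume ii). Given $(Y,L)$, take the process of Lemma 3.6. By (3.4) it has $\beta_X(k)\le\alpha_k$, so its normalized sums have a Gaussian limit $\Gamma$. Put $\tau^2:=EL\phi(Y)^2$ and suppose that $\tau>0$. The lemma gives $P(|\phi(\Gamma)|<x)\le6x/\tau$ for all $x>0$. By Chebyshev's inequality, $\tau\le16(E\phi(\Gamma)^2)^{1/2}$. Now (P) gives iii).

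Assume iii), and exclude the trivial case $\mu=\delta_0$. Taking $L$ independent of $Y$ shows that $EL=\sum_k\alpha_k<\infty$. Let $\{X_t\}$ be as in i), and take $w_\infty\in\mathcal W_\infty$ from Theorem 3.1. By Lemma 3.3 there is a pair $(Y,L)$ with $b(y):=E(L\mid Y=y)\ge w_\infty(y)$. By iii) and (P), $EL\|Y\|^2<\infty$.

Choose an orthonormal basis $\{e_i\}$ of $L^2(b\,d\mu)$ consisting of bounded functions. Put $x_i:=E[Le_i(Y)Y]\in\mathbb B$. Parseval's identity gives $\sum_i\phi(x_i)^2=EL\phi(Y)^2$, which is a Gaussian covariance. Let $g_i$ be independent standard normal variables. By the Itô–Nisio theorem [13, Chapter 2], $\sum_ig_ix_i$ converges almost surely. Being a Gaussian series, it also converges in mean square.

Put $\psi_m(y):=y-\sum_{i\le m}e_i(y)x_i$. Then $\mu(b\,\phi(\psi_m)^2)=\sum_{i>m}\phi(x_i)^2$. So (3.2) and (P) give
$$
\sup_nE\Big\|n^{-1/2}\sum_{t=0}^{n-1}\bar\psi_m(X_t)\Big\|^2\le16C_{\mathbb B}\,E\Big\|\sum_{i>m}g_ix_i\Big\|^2\to0\qquad(m\to\infty).
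$$
The remaining part $\sum_{i\le m}\bar e_i(X_t)x_i$ is bounded and finite-dimensional. It satisfies the CLT by Ibragimov's theorem for bounded sequences with summable strong mixing coefficients [17, Chapter 4]. Since the approximation is uniform in $n$, i) follows. $\Box$

When $\alpha_1=0$, Theorem 2.2 is the classical CLT in cotype 2 spaces [13, §10.2]. In Hilbert space, iii) is the quantile condition of [7, 15]. In $L^p(\nu)$, $1\le p\le2$, the usual description of Gaussian covariances [13, §9.3] turns iii) into
$$
\int\big(EL\,Y(s)^2\big)^{p/2}\,\nu(ds)<\infty\quad\text{for every pair }(Y,L).
$$
Here the same $L$ serves all $s$, whereas a coordinatewise use of Rio's inequality chooses the worst $L$ for each $s$. The example after Theorem 2.1 shows that this makes a difference. In $\ell^1$ we also find that (2.3) is necessary and sufficient for the class of all subsets of $\mathbb N$ to be Donsker for every stationary process with marginal $p$ and $\alpha_X^*(k)\le\alpha_k$.

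## 3. Main results.

### 3.1. The upper bound.

**Lemma 3.1.** *Let $X$ and $X'$ have law $\mu$, and let $\alpha:=\alpha(\sigma\{X\},\sigma\{X'\})$. There is a Borel function $v:\mathcal X\to[0,1]$ with $\mu(v)\le\alpha$ such that*
$$
|\operatorname{Cov}(g(X),g(X'))|\le8\mu(vg^2)\quad\text{for all }g\in L^2(\mu).
$$

**Proof.** Take $g_1,\dots,g_m\in L^2(\mu)$. Put $H:=(\sum_ig_i^2)^{1/2}$, and let $Q$ be the decreasing rearrangement of $H$. We first show that
$$
\sum_i|\operatorname{Cov}(g_i(X),g_i(X'))|\le8\int_0^\alpha Q(u)^2\,du.\tag{3.1}
$$
This is a form of the Hilbert space covariance inequality of [6, 15]. We include a proof.

Grothendieck's inequality states the following. If $|\sum a_{ij}s_it_j|\le1$ for all signs $s_i,t_j$, then $|\sum a_{ij}\langle x_i,y_j\rangle|\le2$ for all $x_i,y_j$ in a Euclidean unit ball.

For random vectors write $\operatorname{Cov}(\xi,\eta):=E\langle\xi,\eta\rangle-\langle E\xi,E\eta\rangle$. Sign-valued functions of $X$ and $X'$ have covariance at most $4\alpha$ in absolute value. So Grothendieck's inequality and approximation by simple functions give $|\operatorname{Cov}(\xi,\eta)|\le8\alpha$ whenever $\xi,\eta$ are functions of $X,X'$ respectively with values in the unit ball.

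The left side of (3.1) equals $\operatorname{Cov}(\xi,\eta)$ for $\xi=(g_i(X))_i$ and $\eta=(\pm g_i(X'))_i$ with suitable signs. Write $\xi=\int_0^\infty\xi_s\,ds$, where $\xi_s:=\|\xi\|^{-1}\xi\,I\{\|\xi\|>s\}$, and do the same for $\eta$. Then
$$
|\operatorname{Cov}(\xi_s,\eta_t)|\le\min\{8\alpha,\ 2\mu(H>s),\ 2\mu(H>t)\}.
$$
Integrating in $s$ and $t$ gives (3.1).

We now argue by separation, as in Pietsch's domination theorem. The set $\mathcal V:=\{v:0\le v\le1,\ \mu(v)\le\alpha\}$ is convex and weak-$*$ compact in $L^\infty(\mu)$, and $\int_0^\alpha Q^2=\max_{v\in\mathcal V}\mu(vH^2)$. The functions
$$
\Phi_g(v):=8\mu(vg^2)-|\operatorname{Cov}(g(X),g(X'))|
$$
are affine and continuous on $\mathcal V$. Applying (3.1) to $\lambda_i^{1/2}g_i$ gives $\max_v\sum_i\lambda_i\Phi_{g_i}(v)\ge0$ for every probability vector $\lambda$. By the minimax theorem, the closed sets $\{\Phi_g\ge0\}$ have the finite intersection property. So they have a common point. $\Box$

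The next lemma is a variant of chaining with truncation, as used for randomly weighted empirical processes in [11].

**Lemma 3.2.** *Let $\{\mathcal F_t\}$ be a filtration. Let $U_t$ be uniform on $[0,1]$, $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$. Let $c_t$ be $\mathcal F_{t-1}$-measurable. Then*
$$
E\sup_{0\le x\le1}\Big|\sum_{t=1}^nc_t(I\{U_t\le x\}-x)\Big|\le C\Big(E\sum_{t=1}^nc_t^2\Big)^{1/2}.
$$

**Proof.** Suppose first that $\sum_tc_t^2\le1$ almost surely. Omit the zero terms, and define $k_t\ge0$ by $2^{-k_t-1}<|c_t|\le2^{-k_t}$. For an interval $J$ put $e_t(J):=I\{U_t\in J\}-|J|$. For $x<1$ put $x_k:=2^{-k}\lfloor2^kx\rfloor$. Then
$$
I\{U_t\le x\}-x=\sum_{k=1}^{k_t}e_t([x_{k-1},x_k))+e_t([x_{k_t},x]).
$$
The last term is at most $e_t([x_{k_t},x_{k_t}+2^{-k_t}))+4|c_t|$ in absolute value. So the supremum is at most
$$
4+\sum_{k\ge0}\Big(\max_J\Big|\sum_tc_tI\{k_t\ge k\}e_t(J)\Big|+\max_J\Big|\sum_t|c_t|I\{k_t=k\}e_t(J)\Big|\Big),
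$$
where $J$ runs over the $2^k$ dyadic intervals of length $2^{-k}$.

Each inner sum is a martingale whose increments and predictable quadratic variation are bounded by $2^{-k}$. By Rosenthal's inequality [10, Theorem 2.12], its fourth moment is at most $C4^{-k}$. Each maximum thus has $L^4$ norm at most $C2^{-k/4}$, and the supremum has $L^4$ norm at most $C$.

In general, put $V_t:=\sum_{s\le t}c_s^2$ and normalize so that $EV_n=1$. Split $c_t$ into the predictable pieces $c_tI\{V_t\le1\}$ and $c_tI\{4^{i-1}<V_t\le4^i\}$, $i\ge1$. The supremum for the $i$-th piece has $L^4$ norm at most $C2^i$. It vanishes outside $\{V_n>4^{i-1}\}$, an event of probability at most $4^{1-i}$. By Hölder's inequality its mean is at most $C2^{-i/2}$, and these bounds are summable. $\Box$

**Theorem 3.1.** *Let $\{X_t\}$ be admissible. There are Borel functions $v_k:\mathcal X\to[0,1]$ with $v_0\equiv1$ and $\mu(v_k)\le\alpha_X(k)$ such that, with $w_n:=\sum_{0\le k<n}v_k$,*
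$$
ES_n(g,\infty)^2\le16\mu(w_ng^2),\qquad ET_n(g)\le C\mu(w_ng^2)^{1/2}\tag{3.2}
$$
*for all finite $n$ and all $g\in L^2(\mu)$. If $\alpha_X(k)\le\alpha_k$ for a rate $\{\alpha_k\}$, then $w_n\in\mathcal W_n$ for $n\le\infty$, and for finite $n$*
$$
EN_n\le\sum_jET_n(\bar f_j)\le CR_n,\qquad EM_n\le C\Big(R_n+\sum_j|\mu(f_j)|\Big).\tag{3.3}
$$

**Proof.** Take $v_k$ from Lemma 3.1 for the pair $(X_0,X_k)$. Summing covariances gives the first inequality in (3.2). Next,
$$
S_n(g,z)=n^{-1/2}\sum_tg(X_{t-1})[I\{\varepsilon_t\le z\}-G(z)]+G(z)S_n(g,\infty).
$$
Almost surely, $I\{\varepsilon_t\le z\}=I\{G(\varepsilon_t)\le G(z)\}$ for all $z$. Since $w_n\ge1$, Lemma 3.2 gives the second inequality.

If $\alpha_X(k)\le\alpha_k$, then $\mu(v_kI_B)\le\min(\alpha_k,\mu(B))$, so $w_n\in\mathcal W_n$. The functional $T_n$ is a seminorm, and $ET_n(h)\le2n^{1/2}\mu(|h|)$. Hence $ET_n(\bar f_j)\le C\|\bar f_j\|_{n,w_n}$. Finally, $S_n(f_j,\infty)=S_n(\bar f_j,\infty)$ and $ET_n(1)\le C$. With (1.1) this gives (3.3). $\Box$

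### 3.2. The lower bound.

We first represent a weight by a random holding time.

**Lemma 3.3.** *Let $n\le\infty$ and $w\in\mathcal W_n$. There is a pair $(Y,L)$ with $Y\sim\mu$, $L\in\mathbb N$, $L\le n$, such that $P(L>k)=\alpha_k$ for $k<n$ and $E(L\mid Y)\ge w(Y)$.*

**Proof.** Let $U$ be uniform on $[0,1]$. Then $L_0:=\sum_{0\le k<n}I\{U<\alpha_k\}$ has the required law. If $EL_0=\infty$, take $L$ independent of $Y$. Otherwise, for real $x$ and $u:=\mu(w>x)$,
$$
\mu((w-x)^+)\le\Lambda_n(u)-xu=E(L_0-x)I\{U<u\}\le E(L_0-x)^+.
$$
By Strassen's theorem [20], integrable variables with $E(\xi-x)^+\le E(\eta-x)^+$ for all $x$ can be coupled so that $E(\eta\mid\xi)\ge\xi$. Apply it to $w(Y)$ and $L_0$, and draw $L$ from the resulting conditional law given $w(Y)$. $\Box$

Long repetitions of one value also underlie the Markov chain examples of [7]. We place the repetitions by a Poisson process instead. This keeps the marginal law exact and needs no regularity of the rate.

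**Construction.** Let $Y\sim\mu$, and let $D$ be a nonempty finite random subset of $\{0,1,\dots\}$, possibly dependent on $Y$. Take a Poisson process of points $(s_i,Y_i,D_i)$, called *clusters*. At each *birth time* $s\in\mathbb Z$, its intensity is the law of $(Y,D)$ weighted by $1/(4|D|)$. Cluster $i$ *covers* the sites $s_i+D_i$. Let $A_i$ be the set of sites covered by cluster $i$ and by no other.

Give the clusters independent symmetric signs $\sigma_i$. Let $X_t'$ be i.i.d. with law $\mu$, independent of all the above. Put
$$
X_t:=\begin{cases}Y_i,&\text{if }t\in A_i\text{ and }\sigma_i=1\text{ for some }i,\\ X_t',&\text{otherwise.}\end{cases}
$$

We use the Mecke formula [12, Theorem 4.1]. For a Poisson process $\Pi$ with intensity $\nu$ and a function $F\ge0$, it reads $E\sum_{x\in\Pi}F(x,\Pi)=\int EF(x,\Pi+\delta_x)\,\nu(dx)$.

**Lemma 3.4.** *The process $\{X_t\}$ is stationary with marginal $\mu$ and can be realized as a causal process. It satisfies*
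$$
\alpha_X(k)\le\tfrac12E\frac{|D\cap(D-k)|}{|D|}.
$$
*If $D=\{0,\dots,L-1\}$, then*
$$
\beta_X(k)\le P(L>k).\tag{3.4}
$$

**Proof.** The values $Y_i$ of the clusters covering a given site form a Poisson process with intensity $\mu/4$. Given that there is exactly one such cluster, its value has law $\mu$. So $X_t\sim\mu$.

The signed clusters born at $s$, together with $X_s'$, form an i.i.d. sequence in $s$. As $G$ is continuous, its $s$-th term can be generated from $\varepsilon_s$. The value $X_t$ is a fixed function of the terms with indices $t,t-1,\dots$, which gives stationarity and causality.

Let $\mathcal I$ and $\mathcal J$ be disjoint sets of sites, and let $\lambda$ be the mean number of clusters meeting both. Replace the family of these clusters by an independent copy, and recompute $(X_t)_{t\in\mathcal J}$. The result has the original law and is independent of $(X_t)_{t\in\mathcal I}$. It differs from the original with probability at most $2\lambda$. So the joint law of the two families is within $2\lambda$ of the product law in total variation.

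For $\mathcal I=\{0\}$ and $\mathcal J=\{k\}$ we have $\lambda=\frac14E(|D\cap(D-k)|/|D|)$. For interval shapes, $\mathcal I=(-\infty,0]$ and $\mathcal J=[k,\infty)$, we have $\lambda=\frac14E((L-k)^+/L)$. $\Box$

Put $A_i^n:=A_i\cap[0,n)$. For $f\in L^1(\mu)$ with $\mu(f)=0$, the construction gives
$$
n^{1/2}S_n(f,\infty)=Z+\tfrac12\sum_i\sigma_i\sum_{t\in A_i^n}\big(f(Y_i)-f(X_t')\big),\tag{3.5}
$$
where $Z$ does not involve the signs. The next two lemmas use this representation.

**Lemma 3.5.** *Suppose that $D\subset[0,n)$ and $|D|=m(Y)$ for a function $m$. Then $E|S_n(f,\infty)|\ge c\|\bar f\|_{n,m}$ for all $f\in L^1(\mu)$.*

**Proof.** We may assume that $\mu(f)=0$ and $\mu(|f|)>0$. By the symmetry of the signs, removing $Z$ from (3.5) does not increase the first absolute moment. By Jensen's inequality, neither does averaging over the $X_t'$. Khinchin's inequality then gives
$$
n^{1/2}E|S_n(f,\infty)|\ge cEW,\qquad W:=\Big(\sum_i|A_i^n|^2f(Y_i)^2\Big)^{1/2}.
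$$

By continuity and monotonicity in $\lambda$, there is $\lambda>0$ with
$$
\lambda=\tfrac n2\,\mu(|f|\gamma),\qquad\text{where }\gamma:=\min(1,m|f|/\lambda).\tag{3.6}
$$
Put $V:=\sum_{|s_i|<n}\gamma(Y_i)^2$. Then $EV\le\frac n2\mu(\gamma^2/m)\le1$. Every cluster meeting $[0,n)$ has $|s_i|<n$. So the Cauchy–Schwarz inequality gives, with $0/0=0$,
$$
W\ge V^{-1/2}\sum_{t=0}^{n-1}\sum_iI\{t\in A_i\}\,|f(Y_i)|\gamma(Y_i).
$$
Adding one cluster increases $V$ by at most $1$. For each $t$, the probability that $t$ is uncovered and $V\le3$ is at least $1-\frac14-\frac13=\frac5{12}$. The Mecke formula therefore gives
$$
EW\ge n\cdot\tfrac14\mu(|f|\gamma)\cdot\tfrac12\cdot\tfrac5{12}\ge\lambda/10.
$$

Finally, put $g:=fI\{m|f|\le\lambda\}$ and $h:=f-g$. Equation (3.6) becomes $\lambda=\frac n2\big(\mu(mg^2)/\lambda+\mu(|h|)\big)$. Hence $\mu(mg^2)\le2\lambda^2/n$ and $\mu(|h|)\le2\lambda/n$, so $\|f\|_{n,m}\le4\lambda n^{-1/2}$. $\Box$

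**Lemma 3.6.** *Let $D=\{0,\dots,L-1\}$, where $L$ may depend on $Y$ in any way. Let $f\in L^1(\mu)$, and suppose that $\tau^2:=EL\bar f(Y)^2\in(0,\infty]$. Then for every $x>0$*
$$
\limsup_nP(|S_n(f,\infty)|\le x)\le6x/\tau.
$$

**Proof.** Assume that $\mu(f)=0$, and put $a_i:=\frac12\sum_{t\in A_i}(f(Y_i)-f(X_t'))$. A site is uncovered with probability $e^{-1/4}$. So for an added cluster of length $L$ and value $Y$, the mean of $a_i$ is $\frac12e^{-1/4}Lf(Y)$. The Mecke formula and Jensen's inequality give
$$
E\sum_{s_i=0}a_i^2\ge\tfrac1{16}e^{-1/2}\tau^2\ge\tau^2/36.\tag{3.7}
$$

Call a cluster *small* if $|D_i|\le K$ and $|a_i|\le K$. Let $b_K$ be the expectation in (3.7) restricted to small clusters, and take $K$ so large that $b_K>0$. The small clusters with $0\le s_i\le n-K$ lie in $[0,n)$. Let $V_n$ be the sum of $a_i^2$ over them. By the ergodic theorem, $V_n/n\to b_K$ almost surely.

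Condition on everything except the signs of these clusters. By (3.5) and the Berry–Esseen inequality, the conditional probability of $\{|S_n(f,\infty)|\le x\}$ is at most
$$
\min\big\{1,\ x(n/V_n)^{1/2}+CKV_n^{-1/2}\big\}.
$$
So the upper limit in the lemma is at most $xb_K^{-1/2}$. Let $K\to\infty$ and use (3.7). $\Box$

**Theorem 3.2.** *Fix $\mu$, a rate, and functions $f_j$ with $\sum_j\mu(|f_j|)<\infty$.*

*i) For every finite $n$ there is a causal process with $\alpha_X(k)\le\alpha_k$ such that*
$$
EN_n\ge cR_n,\qquad EM_n\ge c\Big(R_n+\sum_j|\mu(f_j)|\Big).
$$

*ii) Suppose that $\sum_{i\ge k}\alpha_i\le Kk\alpha_k$ for all $k\ge1$. Then the process in i) can be chosen with $\beta_X(k)\le\alpha_k$, with $c$ depending only on $K$.*

*iii) If $R_\infty=\infty$, there is a causal process with $\beta_X(k)\le\alpha_k$ for which $N_n\to\infty$ and $M_n\to\infty$ in probability.*

**Proof.** i) Choose $w\in\mathcal W_n$ with $\sum_j\|\bar f_j\|_{n,w}\ge R_n/2$, and take $(Y,L)$ from Lemma 3.3. Put
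$$
b(y):=E(L\mid Y=y),\qquad m:=\lceil b/2\rceil,\qquad b'(y):=E(LI\{L\ge m(y)\}\mid Y=y).
$$
Since $b\ge\max(1,w)$, we have $w/2\le m\le b$ and $b'\ge b-(m-1)\ge b/2$. Given $Y=y$, draw $L'$ from the law
$$
P(L'=\ell\mid Y=y)=\frac{\ell\,I\{\ell\ge m(y)\}\,P(L=\ell\mid Y=y)}{b'(y)}.
$$
Let $D$ be a uniformly chosen $m(y)$-element subset of $\{0,\dots,L'-1\}$.

Given $Y$ and $L'$, the mean of $|D\cap(D-k)|$ is at most $I\{L'>k\}m(Y)^2/L'$. By Lemma 3.4,
$$
\alpha_X(k)\le\tfrac12E\frac{m(Y)}{L'}I\{L'>k\}\le\tfrac12E\frac{m(Y)}{b'(Y)}I\{L>k\}\le\alpha_k.
$$
Lemma 3.5 and the bound $m\ge w/2$ give $EN_n\ge cR_n$. By (1.1), also $EM_n\ge cR_n$.

Khinchin's inequality at a median of $G$ shows that $ET_n(1)\ge c$. Moreover $|\mu(f_j)|T_n(1)\le T_n(f_j)+T_n(\bar f_j)$. So (1.1) and (3.3) give
$$
c\sum_j|\mu(f_j)|\le2EM_n+CR_n\le CEM_n.
$$

ii) Take the same $w$, and note that $w\le n$ almost everywhere because $\Lambda_n(u)\le nu$. Put $m:=\max(1,\lceil w/(K+1)\rceil)$ and $D:=\{0,\dots,m(Y)-1\}$. For $k\ge1$ and $u:=\mu(m>k)$,
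$$
(K+1)ku\le\mu(wI\{m>k\})\le\Lambda_n(u)\le ku+Kk\alpha_k.
$$
Hence $u\le\alpha_k$, and (3.4) gives $\beta_X(k)\le\alpha_k$. The rest is as in i), with $m\ge w/(K+1)$.

iii) For $i\ge1$ choose $w^{(i)}\in\mathcal W_\infty$ with $\sum_j\|\bar f_j\|_{\infty,w^{(i)}}\ge2^i$. Then $w:=\sum_i2^{-i}w^{(i)}$ lies in $\mathcal W_\infty$, and $\sum_j\|\bar f_j\|_{\infty,w}=\infty$. Take $(Y,L)$ from Lemma 3.3 and put $D:=\{0,\dots,L-1\}$. By (3.4), $\beta_X(k)\le\alpha_k$. The numbers $\tau_j:=(EL\bar f_j(Y)^2)^{1/2}$ satisfy $\sum_j\tau_j=\infty$.

If some $\tau_j$ is infinite, Lemma 3.6 shows at once that $N_n\to\infty$ in probability. Otherwise fix $\delta>0$ and $J$ with $\Theta:=\sum_{j\le J}\tau_j>0$. On the event $\{N_n\le\delta\Theta/2\}$,
$$
\sum_{j\le J}\tau_jI\{|S_n(f_j,\infty)|\le\delta\tau_j\}\ge\Theta/2.
$$
By Markov's inequality and Lemma 3.6, $\limsup_nP(N_n\le\delta\Theta/2)\le12\delta$. Letting $J\to\infty$ and then $\delta\to0$ shows that $N_n\to\infty$ in probability. The claim for $M_n$ follows from (1.1). $\Box$

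**Remark.** The constant in ii) cannot be made independent of the rate. Let $\mu$ be uniform on $\{-1,1\}$, take the single function $f_1(x)=x$, and let $\alpha_k=n^{-1/2}$ for $1\le k<n$. The constant weight $w=\Lambda_n(1)$ gives $R_n\ge n^{1/4}$. But if $\beta_X(1)\le n^{-1/2}$, then $E|E(X_t\mid X_{t-1},X_{t-2},\dots)|\le2n^{-1/2}$. Subtracting these conditional means leaves a martingale, so $EN_n\le3$.

## References

[1] D. W. K. Andrews, D. Pollard. An introduction to functional central limit theorems for dependent stochastic processes. *Internat. Statist. Rev.* 62 (1994).

[2] D. Berend, A. Kontorovich. A sharp estimate of the binomial mean absolute deviation with applications. *Statist. Probab. Lett.* 83 (2013).

[3] R. C. Bradley. On quantiles and the central limit question for strongly mixing sequences. *J. Theoret. Probab.* 10 (1997).

[4] C. Cuny. Invariance principles under the Maxwell–Woodroofe condition in Banach spaces. *Ann. Probab.* 45 (2017).

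[5] J. Dedecker, F. Merlevède. Behavior of the Wasserstein distance between the empirical and the marginal distributions of stationary α-dependent sequences. *Bernoulli* 23 (2017).

[6] H. Dehling, W. Philipp. Almost sure invariance principles for weakly dependent vector-valued random variables. *Ann. Probab.* 10 (1982).

[7] P. Doukhan, P. Massart, E. Rio. The functional central limit theorem for strongly mixing processes. *Ann. Inst. H. Poincaré Probab. Statist.* 30 (1994).

[8] P. Doukhan, P. Massart, E. Rio. Invariance principles for absolutely regular empirical processes. *Ann. Inst. H. Poincaré Probab. Statist.* 31 (1995).

[9] R. M. Dudley. *Uniform Central Limit Theorems.* Cambridge University Press, 1999.

[10] P. Hall, C. C. Heyde. *Martingale Limit Theory and Its Application.* Academic Press, 1980.

[11] H. L. Koul, M. Ossiander. Weak convergence of randomly weighted dependent residual empiricals with applications to autoregression. *Ann. Statist.* 22 (1994).

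[12] G. Last, M. Penrose. *Lectures on the Poisson Process.* Cambridge University Press, 2017.

[13] M. Ledoux, M. Talagrand. *Probability in Banach Spaces.* Springer, 1991.

[14] S. Levental. Uniform CLT for Markov chains with a countable state space. *Stochastic Process. Appl.* 34 (1990).

[15] F. Merlevède, M. Peligrad, S. Utev. Sharp conditions for the CLT of linear processes in a Hilbert space. *J. Theoret. Probab.* 10 (1997).

[16] M. Mohr. A weak convergence result for sequential empirical processes under weak dependence. arXiv:1711.05112.

[17] E. Rio. *Asymptotic Theory of Weakly Dependent Random Processes.* Springer, 2017.

[18] F. A. Scholze, A. Steland. On the weak convergence of the function-indexed sequential empirical process and its smoothed analogue under nonstationarity. arXiv:2412.01635.

[19] A. A. Sorokin. A uniform bound for the strong mixing coefficient and the maximum of the residual empirical process in the ARCH($p$) model (in Russian). arXiv preprint, October 2006.

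[20] V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.* 36 (1965).

[21] G. Viennet. Inequalities for absolutely regular sequences: application to density estimation. *Probab. Theory Related Fields* 107 (1997).

[22] *The empirical process of strongly mixing data.* arXiv:2612.26461.
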